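\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bmeta}{\boldsymbol{\eta}}
\newcommand{\bmmu}{\boldsymbol{\mu}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sing}{\mathbf{Sing}_{d,n}}
\newcommand{\tr}{\operatorname{tr}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}

\title[The Number of Anti-Symmetric Basis Functions]{Sharp Bounds on the Number of Basis Functions for Totally Anti-Symmetric Functions}
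\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Lu showed that every continuous anti-symmetric function of $n$ particles in a compact subset of $\mathbb{R}^d$ is a continuous odd function of finitely many fixed anti-symmetric basis functions. The best general count available for such representations is $2nd+1$. We prove that in three dimensions $4n$ basis functions suffice and at least $4n-\log_2 n-2$ are necessary. We also find the optimal number exactly for $d=1,2$ and up to $O(\log n)$ for $d=5,9$, and we improve on $2nd+1$ in every dimension. Our basis functions are smooth and are singular only where two particles collide. Among such bases, $4n$ is exactly optimal for $d=3$ and every prime $n\geq5$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $d\geq1$, $n\geq2$ and $\Omega\subseteq\bR^d$. The symmetric group $S_n$ acts on configurations $\bfx=(\bfx_1,\dots,\bfx_n)\in\Omega^n$ by permuting the particles. A function $f$ on $\Omega^n$ is called (totally) anti-symmetric when
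\begin{equation*}
f(\sigma\bfx)=(-1)^\sigma f(\bfx),\quad\forall~\sigma\in S_n,
\end{equation*}
with $(-1)^\sigma$ the sign of $\sigma$. Such a function is invariant under the alternating group $A_n$, and it vanishes on the collision set
\begin{equation*}
\Sing=\left\{\bfx\in(\bR^d)^n : \bfx_i=\bfx_j\text{ for some }i\neq j\right\}.
\end{equation*}

Wavefunctions of identical fermions are anti-symmetric, and their parametrization by neural networks has renewed interest in ansatzes with this property built in. Chen and Lu \cite{CL} found a fixed anti-symmetric map $\bmeta=(\eta_1,\dots,\eta_m)$ such that, for compact $\Omega$, every continuous anti-symmetric $f$ equals $g\circ\bmeta$ with $g$ continuous and odd. The number $m$ is the input dimension of the only function left to be learned. We ask how small it can be.

The construction in \cite{CL}, combined with the symmetric features of Dym and Gortler \cite{DG}, gives $m=O(n^3d^2)$. The results of \cite{Ye,DLS} lower this to $O(n^2d^2)$. A generic linear projection of a polynomial basis, as in \cite{DG}, lowers it further to $2nd+1$. Dym, Lu and Mizrachi \cite{DLM} reach the same count $2nd+1$ with bi-Lipschitz $A_n$-invariant features. Fu \cite{Fu1,Fu2} mixes symmetric and anti-symmetric features. With real or complex power sums and a Vandermonde determinant, this approach needs only $n+1$ real features for $d=1$ and $2n+2$ for $d=2$. For $d=3$, however, we know of no earlier count below $6n-O(1)$. Nor do we know of a lower bound beyond $m\geq nd$, which comes from invariance of domain; see \cite[Proposition 2]{SNS} for the symmetric version.

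In this paper we close the gap between $3n$ and $6n$: the optimal number in three dimensions is $4n-O(\log n)$. More generally, the smallest possible $m$ for $\Omega=[0,1]^d$ obeys the following bounds, where $\beta(n)\leq\log_2n+2$ is defined in \eqref{eq:beta} and equals $1$ for $n=4,8,16,\dots$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
$d$ & lower bound & upper bound\\ \hline
$1$ & $n$ & $n$\\
$2$ & $2n$ & $2n$\\
$3$ & $4n-\beta(n)$ & $4n$\\
$5$ & $8n-3\beta(n)$ & $8n$\\
$9$ & $16n-7\beta(n)$ & $16n$\\
$2^s+1$ & $(2d-2)n-(d-2)\beta(n)$ & $(2d-1)n-d+1$
\end{tabular}
\end{center}
The last upper bound holds for every $d$. The upper bounds are achieved within the ansatz of \cite{CL}, by smooth basis functions whose singular locus is exactly $\Sing$. The lower bounds apply to all continuous $A_n$-invariant features, including those of \cite{DLM,Fu1}, even if only uniform approximation is required. Our bases come from a topological existence proof, and we make no claim about the cost of evaluating them. For $d\notin\{1,2,3,5,9\}$ we do not determine the leading constant.

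\section{Results}

\subsection{Representation theorem and its sharpness}
We use the conditions on basis functions introduced in \cite{CL}.

\begin{assumption}\label{asp:eta}
The map $\bmeta:\Omega^n\to\bR^m$ has the following properties.
\begin{itemize}
\item[(i)] It is continuous and anti-symmetric.
\item[(ii)] Its zero set is $\Omega^n\cap\Sing$.
\item[(iii)] Whenever $\bmeta(\bfx)=\bmeta(\bfx')\neq0$, the configurations $\bfx$ and $\bfx'$ lie in the same $S_n$-orbit.
\end{itemize}
\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $n\geq2$, and set
\begin{equation}\label{eq:m}
m=\begin{cases}(2d-2)n,& d\in\{2,3,5,9\},\\ (2d-1)n-d+1,&\text{otherwise}.\end{cases}
\end{equation}
There is a $C^\infty$ anti-symmetric map $\bmeta:(\bR^d)^n\to\bR^m$ with the following property. For every compact $\Omega\subset\bR^d$ and every continuous anti-symmetric $f:\Omega^n\to\bR$, there is a unique continuous odd function $g:\bmeta(\Omega^n)\to\bR$ with
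\begin{equation}\label{eq:decomp}
f(\bfx)=g(\bmeta(\bfx)),\quad\forall~\bfx\in\Omega^n.
\end{equation}
Moreover, the Jacobian $J\bmeta(\bfx)$ has full column rank if and only if $\bfx\notin\Sing$.
\end{theorem}

For the converse, let $\alpha(k)$ be the number of ones in the binary expansion of $k$, and put
\begin{equation}\label{eq:beta}
\beta(n)=\alpha(\lfloor n/4\rfloor)+(n\bmod4)\leq\alpha(n)+1\leq\log_2n+2.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\Omega\subset\bR^d$ be compact with nonempty interior, and let $\bmmu:\Omega^n\to\bR^m$ be continuous and $A_n$-invariant. Suppose that every continuous anti-symmetric function on $\Omega^n$ is a uniform limit of functions of the form $g\circ\bmmu$. Then
\begin{equation*}
m\geq qn-(q-d)\beta(n),\qquad\text{where }q=2^{\lceil\log_2d\rceil}.
\end{equation*}
\end{theorem}

For $d=2^s+1$ one has $q=2d-2$, so the two theorems give the table in the introduction. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Theorem~\ref{thm:main} rests on the two propositions proved in Sections~\ref{sec:eta} and~\ref{sec:A}.

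\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases of \eqref{eq:m} we have $m\geq2(n-1)(d-1)+2$. Propositions~\ref{prop:eta} and~\ref{prop:A} therefore provide a smooth $\bmeta$ that satisfies Assumption~\ref{asp:eta} on $(\bR^d)^n$ and has the stated singular locus. Its restriction to $\Omega^n$ again satisfies Assumption~\ref{asp:eta}. By \cite[Theorem 1]{CL}, for any such map on a compact $\Omega^n$, each continuous anti-symmetric $f$ has the form \eqref{eq:decomp} with a unique continuous odd $g$.
\end{proof}

Generic projection, as in \cite{DG,DLM}, charges one function for each of the $2nd$ dimensions of a pair of configurations. We save in two ways. First, the configuration space can be compressed into a thin neighborhood of a set of dimension $(n-1)(d-1)$, so only pairs of points of that set have to be separated. This reduces the problem to one about the Jacobian. Second, for $d\in\{2,3,5,9\}$ we solve the Jacobian problem with about $n$ fewer functions than general position requires. The main new ingredient in this second step is Lemma~\ref{lem:pairs}, which shows that the sign $(-1)^\sigma$ can be accommodated at no cost.

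\subsection{Validation of Assumption~\ref{asp:eta}}\label{sec:eta}
Throughout, we write
\begin{equation*}
\cC=(\bR^d)^n\setminus\Sing,\qquad X=\cC/S_n,\qquad D=(n-1)(d-1).
\end{equation*}
We build $\bmeta$ from a family of linear maps that transforms like its Jacobian, but need not be the Jacobian of any map.

\begin{assumption}\label{asp:A}
There are injective linear maps $A(\bfx):(\bR^d)^n\to\bR^m$, depending continuously on $\bfx\in\cC$, such that $A(\sigma\bfx)\,\sigma\bfv=(-1)^\sigma A(\bfx)\bfv$ for all $\sigma\in S_n$ and $\bfv\in(\bR^d)^n$.
\end{assumption}

\begin{remark}\label{rmk:bundles}
Let $\xi$ and $L$ be the vector bundles over $X$ associated with the permutation representation $\bR^n$ and the sign representation. Write $k\xi$ for the $k$-fold direct sum. Assumption~\ref{asp:A} says precisely that $d\xi$ is isomorphic to a subbundle of $mL$. We use the same letters for pullbacks of these bundles.
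\end{remark}

\begin{proposition}\label{prop:eta}
Suppose that Assumption~\ref{asp:A} holds and $m\geq2D+2$. Then there is a $C^\infty$ map $\bmeta:(\bR^d)^n\to\bR^m$ that satisfies Assumption~\ref{asp:eta} and whose Jacobian has full column rank exactly on $\cC$.
\end{proposition}

The proof uses two lemmas about the repulsive energy
\begin{equation*}
U(\bfx)=\sum_{i<j}|\bfx_i-\bfx_j|^{-s},\quad\bfx\in\cC,
\end{equation*}
where $s\geq nd$ is a fixed even integer. It is known that $X$ has the homotopy type of a $D$-dimensional complex; see \cite{BZ}. We need a smooth version of this fact and derive it by Morse theory. The trace identity in the first lemma is a form of Foster's theorem on electrical networks \cite{Foster}.

\begin{lemma}\label{lem:hessian}
At every point of $\cC$, the Hessian of $U$ is positive semidefinite on a subspace of codimension $D$.
\end{lemma}

\begin{proof}
Put $w_{ij}=|\bfx_i-\bfx_j|^{-s-2}$ and $\bfu_{ij}=(\bfx_i-\bfx_j)/|\bfx_i-\bfx_j|$. The Hessian is the quadratic form $s((s+2)R-Q)$, where
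\begin{equation*}
Q(\bfv)=\sum_{i<j}w_{ij}|\bfv_i-\bfv_j|^2,\qquad R(\bfv)=\sum_{i<j}w_{ij}\langle\bfu_{ij},\bfv_i-\bfv_j\rangle^2.
\end{equation*}
On $V=\{\bfv:\sum_i\bfv_i=0\}$ the form $Q$ is positive definite and $0\leq R\leq Q$. Choose a basis $a^1,\dots,a^{n-1}$ of $\{a\in\bR^n:\sum_ia_i=0\}$ that is orthonormal for $\sum_{i<j}w_{ij}(a_i-a_j)^2$. With $\bfe_1,\dots,\bfe_d$ the standard basis of $\bR^d$, the vectors $a^k\otimes\bfe_l$ form a $Q$-orthonormal basis of $V$, and
\begin{equation*}
\sum_{k,l}R(a^k\otimes\bfe_l)=\sum_k\sum_{i<j}w_{ij}(a^k_i-a^k_j)^2=n-1.
\end{equation*}
Thus the $(n-1)d$ eigenvalues of $R$ relative to $Q$ lie in $[0,1]$ and sum to $n-1$. At least $n-1$ of them exceed $1/(s+2)$, since otherwise the sum would be at most $n-2+(n-1)d/(s+2)<n-1$. So the Hessian is positive definite on an $(n-1)$-dimensional subspace of $V$. The translations lie in its kernel, and adding them gives a subspace of dimension $n-1+d=nd-D$.
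\end{proof}

Let $\widehat Y=\{U=1\}$ and $Y=\widehat Y/S_n$. Since $\langle\bfx,\nabla U\rangle=-sU$, the set $\widehat Y$ is a smooth hypersurface transverse to the rays from the origin. With $r=U^{-1/s}$, the map $\bfx\mapsto(r(\bfx),\bfx/r(\bfx))$ is an equivariant diffeomorphism from $\cC$ to $(0,\infty)\times\widehat Y$. Note that
\begin{equation}\label{eq:r}
r(\bfx)\leq\min_{i<j}|\bfx_i-\bfx_j|.
\end{equation}
In particular $\widehat Y$ is closed in $(\bR^d)^n$. It is also translation invariant, so $Y$ has no compact component.

\begin{lemma}\label{lem:spine}
The space $X$ has the homotopy type of a finite CW complex of dimension at most $D$. Furthermore, there is a compact set $K\subset Y$, contained in finitely many submanifolds of dimension at most $D$, such that every neighborhood of $K$ contains the image of a smooth embedding $Y\to Y$ homotopic to the identity.
\end{lemma}

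\begin{proof}
The function $F(\bfx)=|\bfx|^2$ is proper on $Y$. At a critical point we have $2\bfx+\lambda\nabla U=0$, and pairing with $\bfx$ gives $\lambda=2|\bfx|^2/s>0$. The Hessian of $F|_Y$ at that point is the restriction of $2I+\lambda\nabla^2U$ to the tangent space. By Lemma~\ref{lem:hessian} it is positive definite on a subspace of codimension at most $D$.

Since $\widehat Y$ and $F$ are semialgebraic, $F|_Y$ has finitely many critical values. Take $c$ larger than all of them. Then $Y_c=\{F\leq c\}$ is a compact manifold with boundary, and there is a diffeomorphism of $Y$ onto the interior of $Y_c$ that is homotopic in $Y$ to the identity. Perturb $F$ in the interior of $Y_c$ to a Morse function. If the perturbation is small in $C^2$, the new critical points are close to the old ones and the positivity property above persists. All Morse indices are then at most $D$. As $X\simeq Y\simeq Y_c$, the first claim follows.

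Let $\varphi_t:Y_c\to Y_c$, $t\geq0$, be the negative gradient flow of this Morse function, and let $K=\bigcap_t\varphi_t(Y_c)$. The backward trajectory of a point of $K$ stays in $Y_c$, so it converges to a critical point. Hence $K$ lies in the union of the unstable manifolds, which have dimension at most $D$. The compact sets $\varphi_t(Y_c)$ decrease to $K$, so they eventually lie in any given neighborhood of $K$. The composite of $Y\to Y_c$ with $\varphi_t$ is the required embedding.
\end{proof}

We will also use the immersion theorem of Smale and Hirsch \cite{Hirsch1}, including its version for open manifolds \cite{Hirsch2,Phillips}. It states that if $Y$ has no compact component and $Z$ is a manifold, then every fiberwise injective bundle map $TY\to TZ$ is homotopic, through such maps, to the differential of an immersion. Compressing an open manifold to turn an immersion into an embedding is a classical device; compare \cite{Hirsch2}.

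\begin{proof}[Proof of Proposition~\ref{prop:eta}]
For $\bfy\in\widehat Y$ set $\bfu_0(\bfy)=A(\bfy)\bfy/|A(\bfy)\bfy|\in S^{m-1}$. Since $\bfy\notin T_\bfy\widehat Y$, the map $A(\bfy)$ followed by orthogonal projection onto $\bfu_0(\bfy)^\perp$ is injective on $T_\bfy\widehat Y$. By equivariance, these maps descend to a fiberwise injective bundle map $TY\to T\RP^{m-1}$. Therefore the map $Y\to\RP^{m-1}$ induced by $\bfu_0$ is homotopic to an immersion.

Since $2D<m-1$, multijet transversality lets us perturb this immersion so that it is injective on $K$. An immersion that is injective on a compact set is injective on a neighborhood of that set. Composing with an embedding from Lemma~\ref{lem:spine}, we obtain an injective immersion $Y\to\RP^{m-1}$ in the same homotopy class. Lift the homotopy to the sphere, starting from $\bfu_0$. By uniqueness of lifts, the result is a smooth immersion $\bfu:\widehat Y\to S^{m-1}$ with $\bfu(\sigma\bfy)=(-1)^\sigma\bfu(\bfy)$. Moreover, $\bfu(\bfy)=\bfu(\bfy')$ only if $\bfy$ and $\bfy'$ are in the same orbit.

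It remains to encode $r$ in the length of $\bmeta$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ for $t\leq 0$. By \eqref{eq:r}, for each $j\geq1$ the map
\begin{equation*}
\bmeta^{(j)}(\bfx)=\chi\big(r(\bfx)-1/j\big)\,\bfu\big(\bfx/r(\bfx)\big)
\end{equation*}
vanishes near $\Sing$, so it extends by zero to a smooth map on $(\bR^d)^n$. Choose $0<c_j\leq2^{-j}$ such that $c_j\bmeta^{(j)}$ has $C^j$ norm at most $2^{-j}$ on the ball of radius $j$. Then $\bmeta=\sum_jc_j\bmeta^{(j)}$ is smooth and anti-symmetric, and it vanishes on $\Sing$ together with all its derivatives. On $\cC$,
\begin{equation*}
\bmeta(\bfx)=\rho(r(\bfx))\,\bfu\big(\bfx/r(\bfx)\big),\qquad\rho(t)=\sum_jc_j\chi(t-1/j),
\end{equation*}
and both $\rho$ and $\rho'$ are positive on $(0,\infty)$. Hence $\bmeta$ is a nowhere vanishing immersion on $\cC$. Its length determines $r(\bfx)$ and its direction determines the orbit of $\bfx/r(\bfx)$, which gives Condition (iii).
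\end{proof}

\subsection{Validation of Assumption~\ref{asp:A}}\label{sec:A}

\begin{proposition}\label{prop:A}
Assumption~\ref{asp:A} holds with $m$ as in \eqref{eq:m}.
\end{proposition}

The substantial cases are $d=3,5,9$. They start from a theorem of Cohen, Cohen, Kuhn and Neisendorfer \cite[Theorem 1.1]{CCKN}. For $n,d\geq2$ with $4\nmid d$, the class $[\xi]\in\widetilde{KO}(X)$ has order
\begin{equation*}
2^{\phi(d-1)}\prod_{3\leq p\leq n,\ p\text{ prime}}p^{\lfloor(d-1)/2\rfloor},
\end{equation*}
where $\phi(k)$ counts the integers $1\leq i\leq k$ with $i\equiv0,1,2,4\pmod8$. Since $\phi(2)=2$, $\phi(4)=3$ and $\phi(8)=4$, we conclude that
\begin{equation}\label{eq:order}
(2d-2)[\xi]\text{ has odd order for }d\in\{3,5,9\}.
\end{equation}

We need a complement of $d\xi$ in $mL$, of rank $(d-2)n$. By \eqref{eq:order}, its stable class agrees with $(d-2)[\xi]+m[L]$ up to odd torsion. The first summand already has the full rank $(d-2)n$, so the second must be absorbed without any increase in rank. The next lemma does this once the particles have been grouped into pairs.

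Let $p=\lfloor n/2\rfloor$, and let $W\subseteq S_n$ be the stabilizer of the pairing $\{\{1,2\},\dots,\{2p-1,2p\}\}$. Its index $n!/(2^pp!)$ is the product of the odd numbers up to $n$, so $\cC/W\to X$ is a covering of odd degree.

\begin{lemma}\label{lem:pairs}
Let $d\geq3$ and $J\geq1$. Over $\cC/W$, the bundle $2JL\oplus(d-2)\xi$ has a trivial subbundle of rank $2J$.
\end{lemma}

\begin{proof}
We construct injective $\bR$-linear maps
\begin{equation*}
(B'(\bfx),B''(\bfx)):\bC^J\to\bC^J\oplus(\bR^{d-2})^n,
\end{equation*}
continuous in $\bfx\in\cC$, with $B'(\sigma\bfx)=(-1)^\sigma B'(\bfx)$ and $B''(\sigma\bfx)=\sigma B''(\bfx)$ for all $\sigma\in W$.

Identify $\bR^d$ with $\bC\times\bR^{d-2}$ and write
\begin{equation*}
\bfx_{2i-1}-\bfx_{2i}=(z_i,t_{i,1},\dots,t_{i,d-2})\neq0,\quad1\leq i\leq p.
\end{equation*}
Let $N=p(d-2)$, and let $\tau_1\geq\dots\geq\tau_N$ be the numbers $|t_{i,j}|$ in decreasing order. Put $\tau_{N+1}=0$ and $\gamma_\ell=\tau_\ell-\tau_{\ell+1}$ for $1\leq\ell\leq N$. These gaps are continuous and $W$-invariant. On the open set $\{\gamma_\ell>0\}$, the index set
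\begin{equation*}
I_\ell=\{(i,j):|t_{i,j}|\geq\tau_\ell\}
\end{equation*}
has exactly $\ell$ elements and is locally constant, and $t_{i,j}\neq0$ for $(i,j)\in I_\ell$. On this open set we define two objects.
\begin{itemize}
\item The first is the number $c_\ell=\gamma_\ell\prod_{i=1}^p\epsilon_i\in\bC$. Here $\epsilon_i=\operatorname{sign}t_{i,j}$ for the least $j$ with $(i,j)\in I_\ell$, and $\epsilon_i=z_i$ if there is no such $j$.
\item The second is the $\bR$-linear map $b_\ell:\bC\to(\bR^{d-2})^n$ given by
\begin{equation*}
b_\ell(\omega)=\gamma_\ell\sum_{(i,j)\in I_\ell}\left(\operatorname{Re}\omega\cdot\bfe_{i^+,j}+\operatorname{Im}\omega\cdot\bfe_{i^-,j}\right).
\end{equation*}
Here $\bfe_{k,j}$ is the $j$-th standard basis vector in the $k$-th factor, and $(i^+,i^-)$ is $(2i-1,2i)$ if $t_{i,j}>0$ and $(2i,2i-1)$ if $t_{i,j}<0$.
\end{itemize}
Set $c_\ell=0$ and $b_\ell=0$ where $\gamma_\ell=0$. Both are then continuous on $\cC$, because the factors multiplying $\gamma_\ell$ are locally bounded. Finally put $c_0=\prod_iz_i$.

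Exchanging the two particles of one pair is an odd permutation, and it changes the sign of every $c_\ell$. Exchanging two pairs is an even permutation, and it fixes every $c_\ell$. These moves generate $W$, and each $b_\ell$ is equivariant under them. So the required symmetries hold for
\begin{equation*}
B'(\bfx)v=\big(P_\bfx(\theta)\,v_\theta\big)_{\theta=1}^J,\qquad B''(\bfx)v=\sum_{\ell=1}^Nb_\ell\Big(\sum_{\theta=1}^J\theta^\ell v_\theta\Big),\qquad\text{where }P_\bfx(\theta)=\sum_{\ell=0}^Nc_\ell\,\theta^\ell.
\end{equation*}

To prove injectivity, fix $\bfx$ and let $S=\{\ell\geq1:\gamma_\ell>0\}$. Let $\ell_0$ be the number of nonzero $t_{i,j}$. Then $c_{\ell_0}\neq0$, because a pair whose $t_{i,j}$ all vanish has $z_i\neq0$. So $P_\bfx$ is a nonzero polynomial with at most $|S|+1$ terms. By Descartes' rule of signs, applied to its real or imaginary part, it has at most $|S|$ positive zeros.

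Now suppose that $B'(\bfx)v=0$ and $B''(\bfx)v=0$. The first equation shows that $v$ has at most $|S|$ nonzero entries. The sets $I_\ell$, $\ell\in S$, are strictly nested, so the map $(\omega_\ell)_{\ell\in S}\mapsto\sum_{\ell\in S}b_\ell(\omega_\ell)$ is injective. The second equation therefore gives
\begin{equation*}
\sum_{\theta=1}^J\theta^\ell v_\theta=0,\quad\forall~\ell\in S.
\end{equation*}
Every square submatrix of $(\theta^\ell)$ is invertible, since a nonzero real polynomial with at most $k$ terms cannot have $k$ positive zeros. Hence $v=0$.
\end{proof}

The second lemma removes both the pairing and the odd torsion. Its proof is a standard combination of localization and transfer.

\begin{lemma}\label{lem:descent}
Let $k\geq2$, let $B$ be a connected finite CW complex of dimension at most $2k-1$, and let $\pi:B_1\to B$ be a connected covering of odd degree. Suppose that $\nu,\nu_0\in\widetilde{KO}(B)$ differ by an element of odd order. If $\pi^*\nu_0$ is the class of a vector bundle of rank $k$, then so is $\nu$.
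\end{lemma}

\begin{proof}
Let $E_j\to B$ be the pullback of the fibration $BO(j)\to BO$ along $\nu$. Its fiber $O/O(j)$ is $(j-1)$-connected, and we need a section of $E_k$. Let $\cE_j$ be the fiberwise suspension spectrum of the unreduced fiberwise suspension of $E_j$, and let $h(B;\cE_j)$ be the abelian group of homotopy classes of its sections. The two suspension points define the stable cohomotopy Euler class $e_j\in h(B;\cE_j)$. It is natural under pullbacks and fiberwise maps, and it vanishes if there is a section. Conversely, a fibration with $(k-1)$-connected fibers over a complex of dimension at most $2k-1$ has a section if its Euler class vanishes \cite[Corollary 3.4]{KW}. So it suffices to prove that $e_k=0$.

\emph{The class $e_k$ is killed by a power of $2$.} Let $j\in\{k-1,k\}$ be odd. The cohomology of $O/O(j)$ with coefficients in $\bZ[1/2]$ is an exterior algebra on classes of degrees $2j+1,2j+5,\dots$. After inverting $2$, the homotopy groups $\pi_i$ of the fiber of $\cE_j$ thus vanish for $i\leq2j+1$. The group $h(B;\cE_j)$ has a finite filtration whose quotients are subquotients of the groups $H^i(B;\pi_i)$, with local coefficients. Since $\dim B\leq2j+1$, it vanishes after inverting $2$. The class $e_k$ is the image of $e_j$, which proves the claim.

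\emph{The class $e_k$ is killed by an odd integer.} Let $\cE$ be the fiberwise localization of $\cE_k$ at $2$. As $B$ is finite, $h(B;\cE)=h(B;\cE_k)\otimes\bZ_{(2)}$. We pull back twice without losing information in this group.

First, pullback along $\pi$ is injective. Indeed, it is induced by the diagonal $\cE\to\pi_*\pi^*\cE$. Following this by the sum over the sheets gives multiplication by $\deg\pi$ on each fiber, which is an equivalence.

Second, let $a$ be an odd integer that kills $\tau=\pi^*(\nu-\nu_0)$. Then $\tau:B_1\to BO$ lifts to the homotopy fiber $\Phi$ of multiplication by $a$ on $BO$. Let $\kappa:B_2\to B_1$ be the pullback of the path fibration of $\Phi$ along this lift, so that $\tau\circ\kappa$ is null-homotopic. The fiber of $\kappa$ is the loop space of $\Phi$. It is simply connected and its homotopy groups are finite of odd order, so its reduced $\bZ_{(2)}$-homology vanishes. Hence $\pi^*\cE\to\kappa_*\kappa^*\pi^*\cE$ is an equivalence on each fiber, and pullback along $\kappa$ is an isomorphism on $h$.

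Over $B_2$, the maps to $BO$ induced by $\nu$ and $\nu_0$ are homotopic, and the latter lifts to $BO(k)$. So the pullback of $E_k$ to $B_2$ has a section, and the pullback of $e_k$ vanishes. It follows that $e_k$ is zero in $h(B;\cE_k)\otimes\bZ_{(2)}$, as claimed.

The two claims together give $e_k=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:A}]
By Lemma~\ref{lem:spine}, in questions about bundles we may replace $X$ by a finite complex of dimension at most $D$. There are three cases.
\begin{itemize}
\item Let $m=(2d-1)n-d+1=nd+D$. The space of injective linear maps $\bR^{nd}\to\bR^m$ is $(D-1)$-connected. By obstruction theory, $d\xi$ embeds in $mL$.
\item Let $d=2$ and $m=2n$. Identify $\bR^2$ with $\bC$ and take
\begin{equation*}
A(\bfx)\bfv=\prod_{i<j}(\bfx_i-\bfx_j)\cdot\Big(\sum_{i=1}^n\bfv_i\,\bfx_i^{\,l}\Big)_{l=0}^{n-1}\in\bC^n.
\end{equation*}
This map has the required symmetry, and it is injective because the Vandermonde matrix is invertible.
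\item Let $d\in\{3,5,9\}$ and $m=(2d-2)n$. Put
\begin{equation*}
k=(d-2)n,\qquad\nu=m[L]-d[\xi],\qquad\nu_0=m[L]+(d-2)[\xi].
\end{equation*}
We have $D\leq2(d-2)(n-1)\leq2k-2$, and $\nu_0-\nu$ has odd order by \eqref{eq:order}. Apply Lemma~\ref{lem:pairs} with $2J=m$. A complement of the trivial subbundle has rank $k$ and represents the pullback of $\nu_0$ to $\cC/W$. By Lemma~\ref{lem:descent}, $\nu$ is the class of a bundle $E$ of rank $k$ over $X$. The bundles $d\xi\oplus E$ and $mL$ are stably isomorphic and have the same rank $m>D$, so they are isomorphic.
\end{itemize}
In view of Remark~\ref{rmk:bundles}, Assumption~\ref{asp:A} holds in each case.
\end{proof}

\subsection{Lower bound on the number of basis functions}\label{sec:lower}
To prove Theorem~\ref{thm:lower}, we test $\bmmu$ on configurations made of nested pairs of clusters revolving around each other. These manifolds appear in \cite{Hung,Karasev,BCCLZ}, and dual Stiefel--Whitney classes of $\xi$ are an established obstruction in the theory of regular embeddings \cite{CH,BLZ,BCCLZ}. The additional point here is that the obstruction survives when $S_n$ is replaced by $A_n$. Cohomology in this subsection has coefficients in $\bF_2$.

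Let $T_0=\{0\}\subset\bR^d$, and define recursively
\begin{equation*}
T_k=\left\{\left(\bfu+\tfrac13\bfx',\,-\bfu+\tfrac13\bfx''\right):\bfu\in S^{d-1},\ \bfx',\bfx''\in T_{k-1}\right\}\subset(\bR^d)^{2^k},
\end{equation*}
where $\pm\bfu$ is added to every particle. By induction the particles are distinct, have norm less than $3/2$, and sum to zero. Thus $T_k\cong S^{d-1}\times T_{k-1}^2$. Let $P_0$ be the trivial group and let $P_k=P_{k-1}^2\rtimes\bZ/2\subseteq S_{2^k}$, where $\bZ/2$ exchanges the two halves. This group acts freely on $T_k$, with quotient
\begin{equation*}
M_k=S^{d-1}\times_{\bZ/2}M_{k-1}^2.
\end{equation*}

By \eqref{eq:beta} we can write $n=2^{k_1}+\dots+2^{k_\beta}$ with $\beta=\beta(n)$ and no $k_i$ equal to $1$. Place scaled copies of the $T_{k_i}$ in disjoint balls in the interior of $\Omega$. This gives a compact manifold $T=\prod_iT_{k_i}\subset\cC$ with a free action of $P=\prod_iP_{k_i}$. Set
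\begin{equation*}
M=T/P,\qquad M^+=T/(P\cap A_n),\qquad b=n-\beta.
\end{equation*}
Then $T\cong(S^{d-1})^b$ and $|P|=2^b$, and $P$ acts on the $b$ sphere coordinates by signed permutations. Let $\zeta$ be the bundle over $M$ associated with this signed permutation representation on $\bR^b$, and let $e=w_b(\zeta)$. The Haar basis of each block $\bR^{2^{k_i}}$ shows that, over $M$, the bundle $\xi$ is the sum of $\zeta$ and a trivial bundle of rank $\beta$.

Parts (i) and (ii) of the next lemma are known (see \cite{BCCLZ}), and we include their short proofs.

\begin{lemma}\label{lem:classes}
Let $q=2^{\lceil\log_2d\rceil}$.
\begin{itemize}
\item[(i)] The class $e^{d-1}$ is nonzero in $H^*(M)$.
\item[(ii)] The total Stiefel--Whitney class satisfies $w(\xi)^q=1$ in $H^*(M)$.
\item[(iii)] The pullback of $e^{q-d}$ to $M^+$ is nonzero.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Dropping the last entry of each sphere coordinate defines a section of $(d-1)\zeta$. On $T$ it has $2^b$ zeros, all transverse, and they form one $P$-orbit. So it has exactly one zero on the closed manifold $M$, and the top Stiefel--Whitney class $e^{d-1}$ is nonzero.

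(ii) The $q$-th power map is additive. It is therefore enough to show, by induction on $k$, that $y^q$ pulls back to zero on $M_k$ for every $y\in H^*(BP_k)$ of positive degree. Use the model $BP_k=S^\infty\times_{\bZ/2}(BP_{k-1})^2$. Its cohomology is spanned by the transfers $\tr(y'\times y'')$ and the classes $\lambda^i\mathsf{Q}(y')$, where $\lambda$ comes from the generator of $H^1(\RP^\infty)$ and $\mathsf{Q}$ is Steenrod's external square \cite[Chapter IV]{AM}. The transfer commutes with Steenrod squares, and $\mathsf{Q}$ is natural and multiplicative. The $q$-th powers of these classes are thus $\tr(y'^q\times y''^q)$ and $\lambda^{iq}\mathsf{Q}(y'^q)$. In positive degree they vanish on $M_k$, by the induction hypothesis and because $\lambda^q=0$ on $\RP^{d-1}$.

(iii) This is clear if $q=d$ or $b=0$. Otherwise $M^+\to M$ is the double cover classified by $w_1(L)$, and $q-d+1\leq d-1$. We claim that
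\begin{equation}\label{eq:we}
w_1(L)\,e=0.
\end{equation}
The class $w_1(L)$ is the sum of the sign characters of the blocks with $k_i\geq2$. Fix such a block. Let $P'\subset P$ be the subgroup of index two that preserves its two halves, and let $\chi\in H^1(T/P')$ be given by the sign character of the first half. Exchanging the halves is an even permutation because $k_i\geq2$, so the sign character of the block is the transfer $\tr\chi$. The group $P'$ fixes a basis vector of $\bR^b$, so $e$ pulls back to zero on $T/P'$. The projection formula gives $(\tr\chi)\,e=0$, and \eqref{eq:we} follows.

If $e^{q-d}$ vanished on $M^+$, it would be a multiple of $w_1(L)$ by the Gysin sequence. Then \eqref{eq:we} would give $e^{q-d+1}=0$, contradicting (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\varepsilon>0$ so small that, for all $\bfx\in T$ and all unit vectors $\bfv\in(\bR^d)^n$, the configurations $\bfx\pm\varepsilon\bfv$ lie in $\Omega^n\cap\cC$ and belong to different $S_n$-orbits. Anti-symmetrizing a bump function gives a continuous anti-symmetric function equal to $1$ at one of them and to $0$ at the other. The approximation hypothesis therefore forces
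\begin{equation*}
\bmmu(\bfx+\varepsilon\bfv)-\bmmu(\bfx-\varepsilon\bfv)\neq0.
\end{equation*}
The left-hand side is odd in $\bfv$ and invariant under the diagonal action of $P\cap A_n$. It thus defines a nowhere vanishing section of $mH$, where $H$ is the tautological line bundle on the projectivization of $d\xi$ over $M^+$. Consequently $h^m=0$ for $h=w_1(H)$.

The cohomology of this projective bundle is a free $H^*(M^+)$-module with basis $1,h,\dots,h^{nd-1}$. The coefficient of $h^{nd-1}$ in $h^{nd-1+j}$ is the part of degree $j$ of $w(d\xi)^{-1}$. By Lemma~\ref{lem:classes} (ii),
\begin{equation*}
w(d\xi)^{-1}=w(\xi)^{q-d}=w(\zeta)^{q-d}.
\end{equation*}
For $j=(q-d)b$ that coefficient is $e^{q-d}$, which is nonzero by Lemma~\ref{lem:classes} (iii). Hence
\begin{equation*}
m\geq nd+(q-d)b=qn-(q-d)\beta(n).\qedhere
\end{equation*}
\end{proof}

\subsection{Singular locus and exact optimality in three dimensions}
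Chen and Lu \cite[Section 2.3]{CL} showed that the Jacobian of any $C^1$ anti-symmetric map is column-rank-deficient on $\Sing$. The bases in Theorem~\ref{thm:main} therefore have the smallest possible singular locus. For $d=3$ and infinitely many $n$, this cannot be achieved with even one function fewer.

\begin{proposition}\label{prop:prime}
Let $d=3$, let $n\geq5$ be prime, and let $m<4n$. For every $C^1$ anti-symmetric map $\bmeta:(\bR^3)^n\to\bR^m$, the Jacobian $J\bmeta$ is column-rank-deficient at some configuration of distinct particles.
\end{proposition}

\begin{proof}
We use F.~Cohen's theorem that, for $n$ an odd prime and $d\geq3$ odd, the map $H^i(BS_n;\bF_n)\to H^i(X;\bF_n)$ is an isomorphism for $i\leq D$; see \cite[Part III, Theorem 5.2]{CLM} or \cite[Theorem 1.5]{BCCLZ}. Here $D=2n-2$. We also use the fact that $H^i(BS_n;\bF_n)=0$ for $0<i<2n-3$.

It follows that the total Pontryagin class of $\xi$ modulo $n$ is $1+y$ with $y\in H^{2n-2}(X;\bF_n)$. On the subgroup generated by an $n$-cycle, the permutation representation has total Pontryagin class $\prod_{j=1}^{(n-1)/2}(1+j^2t^2)$, where $t$ generates $H^2(B\bZ/n;\bF_n)$. The top term of this product is nonzero, so $y\neq0$.

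Suppose that $J\bmeta$ has full column rank on $\cC$. After appending zero components, we may assume that $m=4n-1$. Then $A=J\bmeta$ satisfies Assumption~\ref{asp:A}, so $3\xi\oplus E\cong(4n-1)L$ for a bundle $E$ of even rank $n-1$. Modulo $n$, the total Pontryagin class of $E$ is $(1+y)^{-3}=1-3y$. Its top Pontryagin class is therefore $-3y\neq0$.

On the other hand, $w_1(\xi)=w_1(L)$ gives $w_1(E)=0$. So $E$ is orientable, and its top Pontryagin class is the square of its Euler class \cite[Corollary 15.8]{MS}. Modulo $n$, that Euler class lies in $H^{n-1}(X;\bF_n)=0$. This is a contradiction.
\end{proof}

\end{document}
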